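# A Short Proof of the (1 − 1/e) Guarantee for Budgeted Maximum Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In the budgeted maximum coverage problem, sets have costs, elements have weights, and one seeks sets of total cost at most $L$ that cover as much weight as possible. Khuller, Moss and Naor proved that, for any fixed $k \geq 3$, enumerating up to $k$ sets and then continuing greedily gives a $(1-\frac1e)$-approximation. We prove this theorem, for the same algorithm and every $k \geq 3$, by maintaining a single inequality. Earlier proofs locate an optimal set that the algorithm cannot afford and then compensate for its loss. We show instead that a good enough set is always affordable until the guarantee has been reached. The proof also applies to nonnegative nondecreasing submodular functions.

## 1 Introduction

An instance of the *budgeted maximum coverage problem* consists of a finite domain of elements with nonnegative weights, a collection $\mathcal S$ of $m$ subsets of the domain, each with a cost, and a budget $L$. A subcollection of $\mathcal S$ is *feasible* if its total cost is at most $L$. The task is to find a feasible subcollection whose union is as heavy as possible.

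When all costs are equal, the greedy heuristic achieves a factor of $1-\frac1e$ [NWF78], and no larger constant is achievable in polynomial time unless $P=NP$ [F98]. Khuller, Moss and Naor [KMN99, Theorem 4] obtained the same factor for arbitrary costs by running the heuristic from every feasible *seed* of $k \geq 3$ sets. Their analysis stops at the first optimal set that the heuristic rejects. They add this set in spite of the budget, bound the weight of the resulting infeasible collection by a product formula, and then remove the set again, charging the loss to the seed. Sviridenko [S04] extended the argument to submodular functions.

Feldman, Nutov and Shoham [FNS20] and Kulik, Schwartz and Shachnai [KSS21] showed that seeds of two sets suffice. Jiang et al. [JCZYC26] recently reached the same factor with $O(m^2)$ function evaluations, using a more elaborate algorithm and analysis. The simplest earlier proof that we know is the one in [FNS20, Lemmas 4–6]. It finds the first moment at which some optimal set no longer fits, with a separate case if there is no such moment. It deletes that set from the optimum, proves a guarantee against the reduced optimum in a residual instance, and finally verifies that the seed pays for the deleted set.

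In this note we prove the theorem of [KMN99] without giving up any set. The idea is to treat the weight of the seed as a reserve of *budget*. Suppose that a suitably chosen seed covers a fraction $\delta$ of the optimal weight, and take the budget left after buying it as the unit of cost. As long as the heuristic is short of the factor $1-\frac1e$, it has more than $\delta$ left to spend, while the optimal set supplied by the usual averaging argument costs at most $\delta$. That set therefore fits, and the argument proceeds as it does for equal costs. It needs no first rejected set, no infeasible solution or reduced optimum, and no final accounting of a loss. It does require $k \geq e$, so it does not give the later improvement to $k=2$.

Several ingredients are known. The algorithm and the choice of the seed are from [KMN99]. With an empty seed, our invariant is the standard exponential bound for the greedy heuristic, which Young [Y04] states as an invariant for a version that may overspend. Wolsey [W82] used the fact that an expensive set of high gain-to-cost ratio has a large gain to obtain a factor of about $0.357$ (see also [BXB26, Proposition 7]). Our contribution is to build the reserve $\delta$ into the invariant, so that one inequality guarantees both progress and feasibility.

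Section 2 fixes the notation and recalls the algorithm. Section 3 contains the proof.

## 2 The Greedy Algorithm with Enumeration

For a collection $G \subseteq \mathcal S$, let $c(G)$ be its total cost and $w(G)$ the weight that it covers. Let $OPT$ be an optimal solution. We take all costs to be positive, since a set of cost zero can be selected in advance and its elements deleted. A set $S \notin G$ *fits* if $c(S) \leq L-c(G)$. The *gain* of $S$ with respect to $G$ is
$$w(S \mid G) = w(G \cup \{S\}) - w(G).$$

We use two properties of gains.

* **(a)** The gain $w(S \mid G)$ does not increase when $G$ grows.
* **(b)** The gains of the sets in $OPT \setminus G$ sum to at least $w(OPT)-w(G)$.

The first is immediate. The second holds because the sum counts every element that is covered by $OPT$ and not by $G$.

The algorithm has an integer parameter $k$ and may break ties arbitrarily.

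**Algorithm 1:**

```
H ← a heaviest feasible collection of fewer than k sets
For every feasible collection Y of exactly k sets do
    G ← Y
    While some set fits do
        among the sets that fit, add to G one maximizing w(S|G)/c(S)
    If w(G) > w(H) then H ← G
Output H
```

This is Algorithm 2 of [KMN99]. There, the inner loop examines the remaining set of best ratio and discards it if it does not fit. A discarded set can never fit later, so the two descriptions are equivalent. The output is feasible, and the running time is polynomial for fixed $k$.

## 3 The Performance Guarantee

The only fact about the exponential function that needs recalling is $1-x \leq e^{-x}$.

**Theorem 1** [KMN99]**:** For every $k \geq 3$, the output of Algorithm 1 has weight at least $(1-\frac1e)\, w(OPT)$.

**Proof:** If $|OPT| \leq k$, the enumeration finds an optimal solution. So assume that $|OPT|>k$ and $w(OPT)>0$. Form a seed $Y$ by picking $k$ sets of $OPT$ one at a time, each having the largest gain with respect to those already picked. Scaling does not affect the algorithm, so we may choose the units of weight and cost such that
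$$w(OPT)=e \qquad\text{and}\qquad L-c(Y)=1.$$
Put $\delta = w(Y)/e$. Any set $S \in OPT \setminus Y$ was available at each of the $k$ picks, so by (a) each pick gained at least $w(S \mid Y)$. Since $k \geq 3 > e$, for every $G \supseteq Y$ we have
$$w(S \mid G) \;\leq\; w(S \mid Y) \;\leq\; \frac{w(Y)}{k} \;\leq\; \delta. \tag{1}$$

Follow the while loop that starts from $Y$. Let $u = e-w(G)$ be the missing weight and $r = L-c(G)$ the remaining budget. It suffices to show that $u$ drops to $1$ or below, since then $w(G) \geq e-1 = (1-\frac1e)\,w(OPT)$. Suppose instead that $u>1$ throughout. We show that the loop maintains
$$u \;\leq\; e^{\,r-\delta} \tag{2}$$
and always finds a set that fits. This is a contradiction, because $\mathcal S$ is finite.

Initially $r=1$ and $u = e(1-\delta) \leq e^{1-\delta}$, so (2) holds.

Whenever (2) holds, $u>1$ forces $r>\delta$. The sets of $OPT \setminus G$ have total cost at most $1$ and, by (b), total gain at least $u$. Hence one of them, say $S$, has gain-to-cost ratio at least $u$. This set fits, since by (1),
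$$c(S) \;\leq\; u \cdot c(S) \;\leq\; w(S \mid G) \;\leq\; \delta \;<\; r.$$
The loop therefore adds some set $T$ whose ratio is at least $u$. The remaining budget becomes $r' = r-c(T)$, and the missing weight becomes
$$u' \;\leq\; u\,(1-c(T)) \;\leq\; u\,e^{-c(T)} \;\leq\; e^{\,r'-\delta}.$$
Thus (2) holds again. □

The same proof gives Sviridenko's generalization [S04], in which $w$ is any nonnegative nondecreasing submodular function on the subcollections of $\mathcal S$. Property (a) is then the diminishing-returns form of submodularity. Property (b) follows by adding the sets of $OPT \setminus G$ to $G$ one at a time and using (a) and $w(OPT \cup G) \geq w(OPT)$. The gains of the $k$ picks sum to $w(Y)-w(\emptyset) \leq w(Y)$, so (1) remains valid. Nothing else about $w$ was used.
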